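\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\m}[1]{\mathcal{#1}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\dr}{\boldsymbol{d}_r}
\newcommand{\dc}{\boldsymbol{d}_c}
\newcommand{\TT}{\boldsymbol{T}}
\newcommand{\dens}{\mathbf{d}(n)}

\begin{document}

\title{On the Rate-Distortion Bounds for Directed Graphs:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bustin and Shayevitz gave upper and lower bounds on the rate needed to compress a directed graph with prescribed degrees and a prescribed set of allowed edges, when the number of errors at every vertex is limited. Their proof develops a method of types for graphs. It rests on Barvinok's estimate for the number of such graphs, and through it on the van der Waerden permanent inequality. We give a short, self-contained proof of both bounds, with an explicit universal constant. The main step is an elementary proof of Barvinok's estimate, with a weaker constant. We put random weights on the edges, note that the lightest graph with the given degrees is certified by two integers per vertex, and take a union bound over the certificates. The lower bound on the rate then follows by counting the graphs near a codeword, and the upper bound, as stated, follows from lossless coding.
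\end{abstract}

\section{Introduction} \label{sec:intro}

A lossy code replaces each object by a nearby member of a short list. For sequences, the method of types \cite{CK} reduces the study of such lists to counting: one compares the size of a type class with the size of a distortion ball, and both are estimated by multinomial coefficients. For graphs with prescribed degrees there is no comparable formula, since each edge takes part in two constraints.

Bustin and Shayevitz \cite{BS} studied this problem for directed graphs, measuring distortion by the largest fraction of errors at any one vertex. Their main result \cite[Theorem 10]{BS} bounds the rate-distortion function from both sides by entropies of certain random graphs. To reach it they develop approximate and conditional types, a concentration bound, a lower bound on the size of sets of large probability, a covering lemma, and a probabilistic rate-distortion function. Beneath these lies an estimate of Barvinok \cite{Bar10} for the size of a type class, which they quote.

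Some estimate of this kind is unavoidable. When the distortion level allows no errors, the lower bound on the rate is itself a lower bound on the size of a type class. A short deduction from Barvinok's estimate would therefore leave the hard part untouched. We prove the estimate directly, from shortest paths and a union bound, and then deduce the theorem of \cite{BS} with none of the tools listed above. The only facts about entropy that we use are subadditivity and the non-negativity of the binary divergence.

\subsection{Paper Structure}
We first fix notation and recall edge-types. Section \ref{sec:setting} states the compression problem, and Section \ref{sec:literature} reviews earlier proofs of the counting estimate and the sources of our ideas. Section \ref{sec:count} proves the estimate. Section \ref{sec:RD} proves the rate-distortion bounds, and Section \ref{sec:summary} concludes. The appendix adds a covering bound that the main proof does not use.

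\subsection{Notation}
Graphs are directed, may have loops, and have vertex set $[n]=\{1,\ldots,n\}$ with $n\geq1$. We identify a graph $\m{G}$ with its set of edges and with its adjacency matrix $(g_{ij})$. The symbols $\oplus$ and $\wedge$ denote entrywise XOR and AND. The out-degrees and in-degrees of $\m{G}$, which are the row and column sums of $(g_{ij})$, form the vectors $\vr_{\m{G}}$ and $\vc_{\m{G}}$. Logarithms are natural, and $H_b(p)=-p\log p-(1-p)\log(1-p)$ for $p\in[0,1]$.

\subsection{Main Definitions - Edge Type and Its Entropy}
The following notions are those of \cite{BS} and \cite{Bar10}.

\begin{dfn}
For integer vectors $\vr,\vc$ and a \emph{restriction graph} $\m{W}$, the \emph{edge-type class} of $T=(\vr,\vc,\m{W})$ is
\begin{align*}
\TT(\vr,\vc,\m{W})=\{\m{G}\subseteq\m{W}:\ \vr_{\m{G}}=\vr,\ \vc_{\m{G}}=\vc\}.
\end{align*}
\end{dfn}

\begin{dfn}
Suppose that this class is non-empty. Let $\m{P}(T)$ be the set of matrices $(p_{ij})\in[0,1]^{n\times n}$ that vanish outside $\m{W}$ and have row sums $\vr$ and column sums $\vc$. Each such matrix defines a random graph with independent edges. The one of largest entropy is denoted by $\m{F}_T$ or $\m{F}_{\vr,\vc,\m{W}}$, so that
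\begin{align} \label{eq:maxent}
H(\m{F}_T)=\max_{(p_{ij})\in\m{P}(T)}\ \sum_{(i,j)\in\m{W}}H_b(p_{ij}).
\end{align}
\end{dfn}

The maximum exists by compactness. We never need the form of the maximizer, and its entries may equal $0$ or $1$.

\section{Compression - Problem Setting} \label{sec:setting}

The distortion between two graphs is
\begin{align*}
d(\m{G},\m{H})=\frac1n\max\left\{\|\vr_{\m{G}\oplus\m{H}}\|_\infty,\ \|\vc_{\m{G}\oplus\m{H}}\|_\infty\right\}.
\end{align*}

\begin{dfn}[Combinatorial rate-distortion function \cite{BS}]
Fix a non-empty class $\TT=\TT(\vr,\vc,\m{W})$. A \emph{codebook at distortion $x$} is a set $\mathfrak{F}$ of graphs on $[n]$, not necessarily contained in $\m{W}$, such that every $\m{G}\in\TT$ has $d(\m{G},\m{H})\leq x$ for some $\m{H}\in\mathfrak{F}$. The least value of $n^{-2}\log|\mathfrak{F}|$ over these codebooks is denoted by $R_n(x)$.
\end{dfn}

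For $\Xi\geq0$, let $\Omega(\Xi)$ be the set of pairs $(\dr,\dc)$ of integer vectors of length $n$ with all entries in $[0,\Xi n]$, and put
\begin{align*}
H^\star(\Xi)=\max_{(\dr,\dc)\in\Omega(\Xi)}H(\m{F}_{\dr,\dc,\m{W}}).
\end{align*}
In $\vr\pm\dr$ and $\vc\pm\dc$ a sign is chosen separately in each coordinate. An extremum over $\Omega(\Xi)$ runs over those pairs, and those signs, for which the classes in the expression are non-empty. The zero pair always qualifies. Admitting further pairs, such as non-integer ones, would only weaken the bounds of Corollary \ref{cor:BS} below.

\section{Relevant Results from the Literature} \label{sec:literature}

None of the results in this section is assumed later.

Barvinok \cite[Theorem 5 and Lemma 6]{Bar10} showed that $\log|\TT|=H(\m{F}_T)-O(n\log n)$. He writes $|\TT|$ in terms of an $n^2\times n^2$ permanent, scales the matrix until it is nearly doubly stochastic, and applies the van der Waerden inequality of Egorychev and Falikman. Gurvits \cite{Gur15} sharpened the estimate using stable polynomials. Further proofs along these lines are due to Br\"and\'en, Leake and Pak \cite{BLP} and to Mehrdad \cite[Theorem 5.9]{Meh}. They extract $|\TT|$ from a generating polynomial one variable at a time, and need a theorem ensuring that the coefficients remain log-concave at every stage. Leake and Mohammadi Yekta \cite{LMY} recently proved such log-concavity combinatorially, for totally unimodular systems, and then applied the same induction. These proofs give better constants than ours. Our proof has no generating polynomial, no log-concavity theorem and no induction, and any universal constant suffices for the theorem of \cite{BS}.

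The closest work in method is that of Barvinok and Samorodnitsky \cite{BSam}; see also \cite{Bar13}. The idea of estimating the size of a family of sets by optimizing random weights, and the choice of the logistic distribution for the weights, are theirs. They treat arbitrary families of $k$-sets through the expected optimal value. This leaves a gap that can be of order $k$ in the logarithm, which for dense graphs is of order $n^2$. We instead count the certificates of optimality, a step that we have not seen used for this estimate. The certificates themselves are the classical node potentials of minimum cost flow \cite[Chapter 9]{AMO}.

\section{The Cardinality of an Edge-Type Class} \label{sec:count}

Throughout this section $\TT=\TT(\vr,\vc,\m{W})$ is non-empty. We begin with the classical fact about potentials, and include its proof.

\begin{lem} \label{lem:potentials}
Let $w_{ij}$, $(i,j)\in\m{W}$, be integers with $|w_{ij}|\leq K$. There are a graph $\m{G}\in\TT$ and integer vectors $\va,\vb\in[-(2n-1)K,\,0]^n$ such that, for all $(i,j)\in\m{W}$,
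\begin{align} \label{eq:certificate}
w_{ij}\leq b_j-a_i\ \text{ if } g_{ij}=1,\qquad
w_{ij}\geq b_j-a_i\ \text{ if } g_{ij}=0.
\end{align}
\end{lem}

\begin{IEEEproof}
Choose $\m{G}\in\TT$ of least weight $\sum_{(i,j)\in\m{W}}w_{ij}g_{ij}$. Form a network on nodes $u_1,\ldots,u_n,v_1,\ldots,v_n$ with one arc for each $(i,j)\in\m{W}$. The arc is $u_i\to v_j$ with length $w_{ij}$ if $g_{ij}=0$, and $v_j\to u_i$ with length $-w_{ij}$ if $g_{ij}=1$.

At each node that it visits, a directed cycle uses one edge and one non-edge of $\m{G}$. Flipping the entries $g_{ij}$ along the cycle therefore gives another member of $\TT$, and adds the length of the cycle to the weight. By the choice of $\m{G}$, no cycle has negative length.

It follows that among the walks ending at a given node, the empty walk included, there is a shortest one with at most $2n-1$ arcs. Let $a_i$ and $b_j$ be these shortest lengths for $u_i$ and $v_j$. They are integers in the stated range. Extending a shortest walk by one arc gives $a_i\leq b_j-w_{ij}$ if $g_{ij}=1$, and $b_j\leq a_i+w_{ij}$ if $g_{ij}=0$.
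\end{IEEEproof}

We now choose the weights at random, so that any one triple $(\m{G},\va,\vb)$ is unlikely to satisfy \eqref{eq:certificate}. Some triple must satisfy it, and there are few pairs $(\va,\vb)$, so there must be many graphs.

\begin{thm}[Barvinok's estimate, with a weaker constant] \label{thm:count}
Every non-empty edge-type class satisfies
\begin{align*}
H(\m{F}_T)-8n\log(n+1)\ \leq\ \log|\TT|\ \leq\ H(\m{F}_T).
\end{align*}
\end{thm}

\begin{IEEEproof}
A uniformly random member of $\TT$ has entropy $\log|\TT|$, and its matrix of edge probabilities lies in $\m{P}(T)$. Subadditivity of entropy gives the upper bound.

For the lower bound, let $w_{ij}$, $(i,j)\in\m{W}$, be independent integer random variables with the discretized logistic distribution
\begin{align} \label{eq:below}
\Pr(w_{ij}\leq t)=\frac{e^{t/n}}{1+e^{t/n}},\qquad t\in\mathbb{Z}.
\end{align}
Then
\begin{align} \label{eq:above}
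\Pr(w_{ij}\geq t)=\frac{1}{1+e^{(t-1)/n}}\leq\frac{e^{1/n}}{1+e^{t/n}},\qquad t\in\mathbb{Z}.
\end{align}
Fix $\m{G}\in\TT$ and $\va,\vb\in\mathbb{Z}^n$, and let $E(\m{G},\va,\vb)$ be the event that \eqref{eq:certificate} holds for all $(i,j)\in\m{W}$. Put $\theta_{ij}=(b_j-a_i)/n$, and let $(p_{ij})$ attain the maximum in \eqref{eq:maxent}. We claim that
\begin{align} \label{eq:key}
\Pr\big(E(\m{G},\va,\vb)\big)
\stackrel{(a)}{\leq} e^{n}\prod_{(i,j)\in\m{W}}\frac{e^{g_{ij}\theta_{ij}}}{1+e^{\theta_{ij}}}
\stackrel{(b)}{=} e^{n}\prod_{(i,j)\in\m{W}}\frac{e^{p_{ij}\theta_{ij}}}{1+e^{\theta_{ij}}}
\stackrel{(c)}{\leq} e^{\,n-H(\m{F}_T)}.
\end{align}
The three steps are justified as follows.
\begin{itemize}
\item[$(a)$] Use independence, \eqref{eq:below}, \eqref{eq:above} and $|\m{W}|\leq n^2$.
\item[$(b)$] The matrices $(g_{ij})$ and $(p_{ij})$ have the same row and column sums. Hence $\sum g_{ij}\theta_{ij}$ and $\sum p_{ij}\theta_{ij}$ both equal $\frac1n\big(\sum_j b_j\vc(j)-\sum_i a_i\vr(i)\big)$.
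\item[$(c)$] With $q=e^\theta/(1+e^\theta)$ and any $p\in[0,1]$,
\begin{align*}
\frac{e^{p\theta}}{1+e^\theta}=q^p(1-q)^{1-p}=e^{-H_b(p)-D(p\|q)}\leq e^{-H_b(p)},
\end{align*}
where $D(p\|q)\geq0$ is the binary divergence.
\end{itemize}

Take $K=2n^2$. By \eqref{eq:below}, the probability that some $|w_{ij}|$ exceeds $K$ is at most $2n^2e^{-2n}\leq2e^{-2}<\frac12$. If none does, Lemma \ref{lem:potentials} shows that some $E(\m{G},\va,\vb)$ occurs with all entries of $\va,\vb$ in $[-(2n-1)K,0]$. This interval contains at most $4n^3$ integers. The union bound and \eqref{eq:key} give
\begin{align*}
\frac12\ \leq\ |\TT|\,(4n^3)^{2n}\,e^{\,n-H(\m{F}_T)}.
\end{align*}
Finally, $2e^n(4n^3)^{2n}\leq(32e\,n^6)^n\leq(n+1)^{8n}$. The last inequality holds because $(n+1)^4\geq\frac{256}{27}n^3$, by the arithmetic-geometric mean inequality for $\frac n3,\frac n3,\frac n3,1$, and $\left(\frac{256}{27}\right)^2>89>32e$.
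\end{IEEEproof}

\section{Rate-Distortion} \label{sec:RD}

We first prove two bounds that involve no density parameter. The theorem of \cite{BS} follows from them at once.

\begin{thm} \label{thm:main}
For every non-empty class $\TT=\TT(\vr,\vc,\m{W})$, every $\Xi\geq0$ and every $\delta\in[0,1]$,
\begin{align} \label{eq:main}
\frac{H(\m{F}_T)-H^\star(\Xi)}{n^2}-\frac{12\log(n+1)}{n}
\ \leq\ R_n\!\left(\Xi+\frac\delta n\right)\ \leq\ \frac{H(\m{F}_T)}{n^2}.
\end{align}
\end{thm}

\begin{IEEEproof}
\emph{Achievability.} Take $\TT$ itself as the codebook and apply Theorem \ref{thm:count}.

\emph{Converse.} Let $k=\lfloor\Xi n\rfloor$, and let $B_\ell$ be the set of subgraphs of $\m{W}$ whose out-degrees and in-degrees are all at most $\ell$. The set $B_k$ is a union of at most $(n+1)^{2n}$ non-empty edge-type classes, each indexed by a pair in $\Omega(\Xi)$. By Theorem \ref{thm:count},
\begin{align} \label{eq:ball}
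|B_k|\leq(n+1)^{2n}e^{H^\star(\Xi)}.
\end{align}

The extra distortion $\delta/n$ may permit degree $k+1$. Given a graph in $B_{k+1}$, delete one outgoing edge at each vertex of out-degree $k+1$, and then one incoming edge at each vertex whose in-degree is still $k+1$. The result lies in $B_k$. Together with the deleted edges it determines the original graph, and in each of the two rounds there are at most $n+1$ possibilities per vertex. Hence
\begin{align} \label{eq:step}
|B_{k+1}|\leq(n+1)^{2n}|B_k|.
\end{align}

Now let $\mathfrak{F}$ be a codebook at distortion $\Xi+\delta/n$, and fix $\m{H}\in\mathfrak{F}$. If $\m{G}\in\TT$ and $d(\m{G},\m{H})\leq\Xi+\delta/n$, then all degrees of $\m{D}=(\m{G}\oplus\m{H})\wedge\m{W}$ are at most $\lfloor\Xi n+\delta\rfloor\leq k+1$. Moreover $\m{D}$ determines $\m{G}=\m{D}\oplus(\m{H}\wedge\m{W})$. So each codeword covers at most $|B_{k+1}|$ members of $\TT$. Theorem \ref{thm:count}, \eqref{eq:ball} and \eqref{eq:step} yield
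\begin{align*}
(n+1)^{-8n}e^{H(\m{F}_T)}\ \leq\ |\TT|\ \leq\ |\mathfrak{F}|\,|B_{k+1}|\ \leq\ |\mathfrak{F}|\,(n+1)^{4n}e^{H^\star(\Xi)}.
\end{align*}
Take logarithms and divide by $n^2$.
\end{IEEEproof}

In \cite{BS} the class is assumed to have a \emph{density} $\dens>0$, the common order of magnitude of its degrees. Below, $\dens$ may be any positive number satisfying \eqref{eq:hyp}.

\begin{cor}[{Bustin and Shayevitz \cite[Theorem 10]{BS}}] \label{cor:BS}
Let $\TT(\vr,\vc,\m{W})$ be non-empty, and suppose that
\begin{align} \label{eq:hyp}
4n\,e^{-2\dens^2\hat\delta^2/n}<\frac12
\end{align}
for some $\hat\delta\in[0,\frac12)$. Then for all $\Xi>0$ and $\delta\in(0,1]$, with the universal constant $\gamma=10$,
\begin{align}
R_n\!\left(\Xi+\frac\delta n\right)\leq{}&\max_{(\dr,\dc)\in\Omega(\Xi)}\frac1{n^2}\left\{H(\m{F}_{\vr\pm\dr,\vc\pm\dc,\m{W}})-H(\m{F}_{\dr,\dc,\m{W}})\right\}\nonumber\\
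&+\frac{2\Xi n+2}{n^2}\log n+H_b(\delta)+\frac{\log(n\dens)}{n^2}+\frac\gamma n\log n+\frac1n \label{eq:BSupper}
\end{align}
and
\begin{align}
R_n\!\left(\Xi+\frac\delta n\right)\geq{}&\min_{(\dr,\dc)\in\Omega(\Xi)}\frac1{n^2}\left\{H(\m{F}_{\vr,\vc,\m{W}})-H(\m{F}_{\dr,\dc,\m{W}})\right\}-H_b(\hat\delta)-H_b(\delta)-\frac{\log2}{n^2}\nonumber\\
&-\frac{2+\gamma}{n}\log(n+1)-\frac{2\log(n\dens)}{n^2}-\frac{2(\Xi n+1)}{n^2}\log n. \label{eq:BSlower}
\end{align}
\end{cor}

\begin{IEEEproof}
Condition \eqref{eq:hyp} gives $\dens^2>2n\log(8n)>1$, so $\log(n\dens)>0$.

In \eqref{eq:BSupper}, the pair $\dr=\dc=\mathbf{0}$ contributes $H(\m{F}_T)/n^2$ to the maximum, because $H(\m{F}_{\mathbf{0},\mathbf{0},\m{W}})=0$. The remaining terms are non-negative.

In \eqref{eq:BSlower}, the minimum equals $(H(\m{F}_T)-H^\star(\Xi))/n^2$, and $2+\gamma=12$. The remaining terms are non-positive.

Both bounds thus follow from \eqref{eq:main}.
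\end{IEEEproof}

\begin{rem}
The statement in \cite{BS} leaves $\gamma$ unspecified and takes $\delta>0$ small. Corollary \ref{cor:BS} covers every $\delta>0$ for which $H_b(\delta)$ is defined. The further hypothesis of \cite{BS}, that distortion preserves the density, is not needed. Since \eqref{eq:main} is unaffected by a change of the base of the logarithm, the bounds also hold in bits.
\end{rem}

\begin{rem}
The proof shows that \eqref{eq:BSupper} never improves on the lossless bound. The covering argument in \cite{BS} passes through a different expression, a difference of two maxima, which can improve on it. The appendix derives a bound with that expression from Theorem \ref{thm:count} as well.
\end{rem}

\section{Summary} \label{sec:summary}

The bounds of Bustin and Shayevitz reduce to an estimate of the size of an edge-type class and a count of the graphs near one codeword. The estimate follows from a union bound, because the lightest graph in a class is certified by $2n$ integers of polynomial size. The argument applies to every non-empty class and every restriction graph, and edges forced by the degrees need no separate treatment. We do not close the gap between the upper and lower bounds in general.

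\appendix[A Covering Bound]

The following lemma uses the usual random selection argument \cite{CK}, as does the covering lemma of \cite{BS}. Put
\begin{align*}
H^+(\Xi)=\max_{(\dr,\dc)\in\Omega(\Xi)}H(\m{F}_{\vr\pm\dr,\vc\pm\dc,\m{W}}).
\end{align*}

\begin{lem} \label{lem:cover}
For every non-empty class $\TT=\TT(\vr,\vc,\m{W})$ and every $\Xi\geq0$,
\begin{align*}
R_n(\Xi)\leq\frac{H^+(\Xi)-H^\star(\Xi)}{n^2}+\frac{12\log(n+1)}{n}.
\end{align*}
\end{lem}

\begin{IEEEproof}
Let $k$ and $B_k$ be as in the proof of Theorem \ref{thm:main}, and let $N=\{\m{G}\oplus\m{D}:\m{G}\in\TT,\ \m{D}\in B_k\}$. Each member of $N$ is a subgraph of $\m{W}$ whose degrees differ from those in $(\vr,\vc)$ by at most $k$. Also, $B_k$ contains a class attaining $H^\star(\Xi)$. Theorem \ref{thm:count} therefore gives
\begin{align*}
|N|\leq(n+1)^{2n}e^{H^+(\Xi)},\qquad |B_k|\geq(n+1)^{-8n}e^{H^\star(\Xi)}.
\end{align*}
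Each $\m{G}\in\TT$ is within distortion $\Xi$ of at least a fraction $\rho=|B_k|/|N|$ of $N$. Draw $M=\lceil n^2/\rho\rceil$ independent uniform members of $N$. The expected number of uncovered members of $\TT$ is at most $2^{n^2}(1-\rho)^M\leq(2/e)^{n^2}<1$, so some outcome is a codebook. Its size is at most
\begin{align*}
M\leq\frac{n^2+1}{\rho}\leq(n+1)^{12n}e^{H^+(\Xi)-H^\star(\Xi)},
\end{align*}
as required.
\end{IEEEproof}

For example, let $n$ be even, let $\m{W}$ contain all $n^2$ edges, let all degrees equal $n/2$, and let $\Xi\leq\frac12$ with $\Xi n$ an integer. Then $H^+(\Xi)=H(\m{F}_T)=n^2\log2$, and concavity of $H_b$ gives $H^\star(\Xi)=n^2H_b(\Xi)$. Theorem \ref{thm:main} and Lemma \ref{lem:cover} show that $R_n(\Xi)$ is within $12\log(n+1)/n$ of $\log2-H_b(\Xi)$.

\begin{thebibliography}{99}

\bibitem{CK}
I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}. Academic Press, 1981.

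\bibitem{BS}
R.~Bustin and O.~Shayevitz, ``On lossy compression of directed graphs,'' arXiv:2111.13929, 2021.

\bibitem{Bar10}
A.~Barvinok, ``On the number of matrices and a random matrix with prescribed row and column sums and 0--1 entries,'' \emph{Adv. Math.}, vol.~224, pp.~316--339, 2010. The results cited are Theorem 2.1 and Lemma 2.3 in arXiv:0806.1480.

\bibitem{Gur15}
L.~Gurvits, ``Boolean matrices with prescribed row/column sums and stable homogeneous polynomials: Combinatorial and algorithmic applications,'' \emph{Inform. and Comput.}, vol.~240, pp.~42--55, 2015.

\bibitem{BLP}
P.~Br\"and\'en, J.~Leake, and I.~Pak, ``Lower bounds for contingency tables via Lorentzian polynomials,'' \emph{Israel J. Math.}, vol.~253, pp.~43--90, 2023.

\bibitem{Meh}
B.~Mehrdad, ``Graphs versus loopless digraphs with a given degree sequence, and convergence of uniformly random graphs at every density,'' arXiv:2611.02191, 2026.

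\bibitem{LMY}
J.~Leake and M.~Mohammadi Yekta, ``Log-concavity and approximate counting for totally unimodular polytopes,'' arXiv:2609.39917, 2026.

\bibitem{BSam}
A.~Barvinok and A.~Samorodnitsky, ``Random weighting, asymptotic counting, and inverse isoperimetry,'' \emph{Israel J. Math.}, vol.~158, pp.~159--191, 2007.

\bibitem{Bar13}
A.~Barvinok, ``A bound for the number of vertices of a polytope with applications,'' \emph{Combinatorica}, vol.~33, pp.~1--10, 2013.

\bibitem{AMO}
R.~K.~Ahuja, T.~L.~Magnanti, and J.~B.~Orlin, \emph{Network Flows: Theory, Algorithms, and Applications}. Prentice Hall, 1993.

\end{thebibliography}

\end{document}
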